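# The Sequential Joint-Rationality Gap Can Be Nearly Maximal in an Almost Homogeneous Population with Three Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seror (2026) measures consumer heterogeneity by the joint-rationality gap: the probability that two consumers jointly satisfy GARP, minus the probability that a GARP-consistent partition places them together. We ask how much heterogeneity a large gap implies. If all but a share $\varepsilon$ of consumers have a common utility, the gap is at most $2\varepsilon$ under the Houtman–Maks partition rule, and at most $4\varepsilon$ under the sequential rule with two goods. With three or more goods, the sequential rule obeys no such bound. Given $\eta>0$ and any monotone concave utility with negative definite Hessian on some ball, we construct a second utility and a singular budget distribution with the following property. For every nontrivial mixture of the two types and every fixed within-agent sample size, all type-level co-typing probabilities are asymptotically at most $\eta$ as the population grows. The limiting gap therefore jumps from zero to nearly one at $\varepsilon=0$. With very long consumer-specific datasets and samples, $k$ deviants can hold mean co-typing to $(1+o(1))/k$ in arbitrarily large populations, which is optimal as $k\to\infty$. All results concern exact GARP.

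## 1 Introduction

A large joint-rationality gap does not imply that many consumers differ. Seror (2026) samples a few choices from each consumer, splits the population into blocks that satisfy the Generalized Axiom of Revealed Preference (GARP), and records how often two consumers are *co-typed*, that is, share a block. In US scanner data, a pair of households passes GARP with probability $0.99$ but is co-typed with probability $0.37$. The difference, $0.62$, is the headline measure of hidden heterogeneity. Seror notes that part of it is mechanical and evaluates that part in a simulation with five equally common types. This leaves open whether the mechanical part is itself limited by the amount of heterogeneity. The gap is zero when everyone has the same utility. Must it be small when nearly everyone does?

The answer depends on the partition rule and on the number of goods. Suppose that all but a share $\varepsilon$ of the consumers have a common utility. The Houtman–Maks rule, which repeatedly removes a largest consistent group, gives a gap of at most $2\varepsilon$. The empirical results use the sequential rule, which takes consumers in random order and puts each in the first block that can absorb her. With two goods this rule gives a gap of at most $4\varepsilon$, and the constant is sharp.

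Our main result is that nothing of this kind survives with three or more goods. Take any monotone concave utility whose Hessian is negative definite on some ball, for instance a Cobb–Douglas utility, and any $\eta>0$. We construct a second utility and a singular distribution of budgets, common to both types, under which the types make the same choice with probability at least $1-\eta$. Yet as the population grows, the sequential rule co-types two consumers with probability at most $\eta+o(1)$, even if they have the same utility. One construction works for every share $\varepsilon\in(0,1)$ and every fixed within-agent sample size. For small $\varepsilon$ and $\eta$, the two rules thus report gaps near zero and near one on the same data. The stability of the gap across rules, which Seror (2026, Section 3.5) reports on numerical evidence, cannot be made a general theorem.

The mechanism is a birthday effect. We arrange $2m$ choices, made by both types, into $m$ pairs. Each pair violates GARP once two further rare choices are present. A complete pair takes about $\sqrt m$ arrivals to appear, so for large $m$ the rare choices enter the block first. The block must then refuse half of the common choices. We embed this configuration near any observation and repeat it at ever finer scales. Two rounds already give finite populations with a vanishing share of deviants, pairwise compatibility $1$, and a gap tending to $5/8$, about the scanner value.

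We also determine what the sequential gap certifies when there are at least three goods and the lengths of datasets and samples are unrestricted. With $k$ deviants, counting blocks shows that mean co-typing is at least $1/(k+1)$. We show that this bound is asymptotically attained as $k\to\infty$, in populations arbitrarily larger than $k$.

Partitioning consumers into revealed-preference types follows Crawford and Pendakur (2013). The divide between two and three goods is classical for the existence of cycles (Rose, 1958; Shafer, 1977). Boodaghians and Vetta (2015) find the same divide in the complexity of the index of Houtman and Maks (1985), and our local geometry resembles their lifting of planar discs to a sphere. Deb and Pai (2014) realise arbitrary revealed-preference graphs using many goods. The sequential rule is a random-order greedy colouring, which can use far too many colours on graphs (Kučera, 1991), and even on forests (Bosek et al., 2024). However, Veldt (2022) proves that on any graph the first colour class omits, in expectation, at most twice as many vertices as necessary. Our two-good bound is an application of that theorem, which also shows that no example built on pairwise conflicts can break up a large consistent majority. Our contribution is to do so with the longer cycles that two utility maximisers can generate.

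## 2 Set-up and Definitions

There are $M\ge2$ goods. An *observation* is a pair $o=(p,q)\in\mathbb R^M_{++}\times\mathbb R^M_+$, normalised so that $p\cdot q=1$. We call $p$ its *budget*. A *utility* is a continuous, concave, nondecreasing function on $\mathbb R^M_+$ that is strictly increasing on $\mathbb R^M_{++}$.

**Definition 1 (GARP).** Write $(p,q)\to(p',q')$ if $p\cdot q'\le1$, and call the arrow *strict* if $p\cdot q'<1$. A finite set of observations satisfies GARP if no closed walk in it contains a strict arrow.

By Afriat (1967), a finite set satisfies GARP exactly when some utility rationalises it.

A *population* consists of $n$ agents, each with a finite nonempty dataset satisfying GARP. In a *draw*, $N$ observations are sampled from each dataset, independently and uniformly with replacement. A group of agents is *consistent* if its pooled sample satisfies GARP. We consider the two rules of Seror (2026).

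**Houtman–Maks rule.** Remove a largest consistent group, breaking ties arbitrarily, and repeat.

**Sequential rule.** Start with empty blocks $B_1,B_2,\dots$. Agents arrive in uniformly random order, and each joins the block of lowest index that stays consistent.

Under the sequential rule, the $i$-th arrival joins a block of index at most $i$. Agents who sample the same set of observations join the same block: the later one is refused wherever the earlier one was refused, and is accepted by the earlier one's block.

Let $\pi_{ij}$ be the probability that $i$ and $j$ share a block, and $\rho_{ij}$ the probability that $\{i,j\}$ is consistent. Bars denote averages over all $n^2$ ordered pairs. Omitting the diagonal changes these averages by at most $1/n$. Mean co-typing and the *joint-rationality gap* are

$$\bar\pi=\mathbb E\sum_c\left(\frac{|B_c|}{n}\right)^2,\qquad \bar\Delta=\bar\rho-\bar\pi. \tag{1}$$

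**Definition 2 (Deviants).** A population has *at most $k$ deviants* if the pooled datasets of some $n-k$ agents satisfy GARP.

**Definition 3 (Two-type economy).** Fix utilities $u,\tilde u$, a budget distribution $P$, a share $\varepsilon$ and a panel length $L$. Agents are independent. Each has utility $\tilde u$ with probability $\varepsilon$ and $u$ otherwise. Her dataset records her optimal choices at $L$ budgets drawn i.i.d. from $P$, independently of her type. We allow $L=\infty$, meaning that the $N$ sampled budgets are drawn afresh from $P$. For $\theta,\theta'\in\{u,\tilde u\}$, let $\pi_n(\theta,\theta')$ be the probability that the sequential rule co-types agents 1 and 2, given that their types are $\theta$ and $\theta'$.

This is the population-averaged kernel of Seror (2026, Section 5.3).

## 3 Benchmark Bounds on the Gap

**Proposition 1 (Upper bounds).** *Consider a population of $n$ agents with at most $k$ deviants, and any $N$.*

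1. *Under the Houtman–Maks rule, $\bar\Delta\le 2k/n$.*
2. *Under the sequential rule with $M=2$, $\bar\Delta\le4k/n$. The constant $4$ cannot be lowered.*
3. *Under the sequential rule with any $M$, $\bar\pi\ge1/(k+1)$.*

*Proof.* For item 1, $|B_1|\ge n-k$, so $\bar\pi\ge(1-k/n)^2$.

For item 2 we use two known results. With two goods, GARP fails only if it fails for some two observations (Banerjee and Murphy, 2006). In any graph, the greedy independent set built in uniformly random order omits in expectation at most twice the size of a minimum vertex cover (Veldt, 2022, Corollary 3.2). Fix the sample. By the first result, the consistent groups are the independent sets of a graph, and the deviants cover its edges. By the second, $\mathbb E|B_1|\ge n-2k$. Since $x^2\ge2x-1$, equation (1) gives $\bar\pi\ge1-4k/n$.

For sharpness, take $k$ groups, each with one deviant and $s$ other agents, and put $\varepsilon=1/(s+1)$. In group $g$, the deviant buys $10^g(2,3)$ at prices proportional to $(1,2)$. The others buy $10^g(3,2)$ at prices proportional to $(2,1)$. Conflicts arise exactly between the two sides of a group. The side that arrives first joins $B_1$, and the other joins $B_2$. As $k\to\infty$, we have $\bar\rho\to1$ and $|B_2|/n\to x:=2\varepsilon(1-\varepsilon)$ in probability. Hence $\bar\Delta\to2x(1-x)=4\varepsilon-O(\varepsilon^2)$.

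For item 3, at most one nonempty block is free of deviants, since such a block refuses no non-deviant. There are therefore at most $k+1$ nonempty blocks, and Cauchy–Schwarz applies. ∎

These bounds are proved sample by sample. In a two-type economy, items 1 and 2 therefore bound the expected gap by $2\varepsilon$ and $4\varepsilon$.

## 4 A Near-Maximal Gap with Two Types

### 4.1 Main result

**Theorem 1 (Collapse of the sequential kernel).** *Let $M\ge3$. Let $u$ be a utility that is $C^2$ with negative definite Hessian on an open ball $U\subset\mathbb R^M_{++}$. For every $\eta\in(0,1)$ there are a utility $\tilde u$, equal to $u$ outside $U$, and a compactly supported budget distribution $P$ such that:*

1. *(Nearly identical behaviour.) Both demands are single-valued $P$-almost surely, and they coincide with probability at least $1-\eta$. Almost surely, any three observations generated by the economy jointly satisfy GARP.*
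2. *(Collapse.) For every fixed $N\ge1$, $L\in\{1,2,\dots,\infty\}$ and $\varepsilon\in(0,1)$,*
$$\limsup_{n\to\infty}\pi_n(\theta,\theta')\le\eta\qquad\text{for all }\theta,\theta'\in\{u,\tilde u\}.$$

Every Cobb–Douglas preference qualifies, through a representation whose exponents sum to less than one.

**Corollary 1 (Discontinuity and rule-dependence).** *In this economy the sequential gap is zero at $\varepsilon=0$. For fixed $N$, $L$ and $\varepsilon\in(0,1)$, it satisfies*
$$\liminf_{n\to\infty}\mathbb E\bar\Delta\ge1-2\varepsilon-\eta,$$
*and the lower bound is $1-\eta$ when $N=1$. The expected Houtman–Maks gap is at most $2\varepsilon$.*

*Proof.* Any group of agents of the same type is consistent. When $N=1$, every pair is consistent by item 1. Apply item 2 and Proposition 1. ∎

Theorem 1 is proved in the Appendix. The next three subsections develop its ingredients and illustrate them in a finite population.

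### 4.2 Switches and nested switches

For $q\in U$, let $o(q)$ be the observation in which $u$ chooses $q$. Its budget is proportional to $\nabla u(q)$.

**Lemma 1 (Switch).** *Under the hypotheses of Theorem 1, there is $\beta\in(0,1)$, depending only on $M$, with the following property. Let $q^*\in U$, let $V\times U'$ be an open neighbourhood of $o(q^*)$ with $U'\subset U$, and let $m\ge1$. Then there are a smooth function $\psi$, compactly supported in $U'$ and of arbitrarily small sup norm, and observations*
$$a_1,b_1,\dots,a_m,b_m,\quad d,\tilde d,\quad e,\tilde e\qquad\text{in }V\times U'$$
*such that:*

1. *$\beta u+\psi$ is concave and nondecreasing.*
2. *$a_i,b_i,d,e$ are choices of $u$, and $\psi$ vanishes near the bundles of all $a_i$ and $b_i$. The observations $\tilde d,\tilde e$ are the choices of $u+\psi$ at the budgets of $d,e$.*
3. *Apart from loops and the weak arrows within $\{d,\tilde d\}$ and $\{e,\tilde e\}$, the arrows are exactly the following, and all are strict:*
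$$a_i\to b_i,\qquad b_i\to\tilde d,\qquad d,\tilde d\to e,\qquad e,\tilde e\to a_i\qquad(1\le i\le m).$$

The proof is in the Appendix. Each type supplies one of the two observations $\tilde d,e$ that close the cycles $a_i\to b_i\to\tilde d\to e\to a_i$.

Because the comparisons involving $a_i$ and $b_i$ have no ties, each of these observations can be replaced by a smaller switch. Take a finite or infinite rooted tree in which every non-leaf node $v$ has $2m(v)$ children, arranged in pairs. Give the root an observation $o(q)$ and a neighbourhood $V\times U$ of it, where $V$ has compact closure in $\mathbb R^M_{++}$.

Suppose a non-leaf node $v$ has received $o(q_v)$ and a neighbourhood $V_v\times U_v$. Apply Lemma 1 with $m=m(v)$, obtaining $\psi_v$ and the *switch observations* $d_v,\tilde d_v,e_v,\tilde e_v$. Assign $a_i,b_i$ to the $i$-th pair of children. Give each child $w$ a product of balls $V_w\times U_w$ around its observation, so small that:

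- its closure lies in $V_v\times U_v$ and its diameter is at most $2^{-\operatorname{depth}(w)}$;
- the closures of the balls $U_w$ are disjoint and avoid both $\operatorname{supp}\psi_v$ and the bundles of the four switch observations;
- moving the children's observations within their neighbourhoods changes none of the comparisons in Lemma 1(3).

Choose the perturbations so that $\sum_v\|\psi_v\|_\infty<\infty$, and set
$$\tilde u=u+\sum_v\psi_v .$$
The supports are compact and disjoint, and concavity and monotonicity are local properties. Hence $\beta u$ plus any finite sum of the $\psi_v$ is concave and nondecreasing. So is the uniform limit $\tilde u-(1-\beta)u$. Thus $\tilde u$ is a utility, strictly concave on $U$.

Each leaf carries an observation $o(q)$, and along each infinite branch the neighbourhoods shrink to an observation $o(q)$. Call these observations *common*. Each $\psi_v$ vanishes near such a $q$. Therefore $\nabla u(q)$ is a supergradient at $q$ of every partial sum of the series for $\tilde u$, and hence of $\tilde u$. Both types choose $q$ at that budget. Likewise, $\tilde u$ chooses $\tilde d_v$ and $\tilde e_v$, because each $\psi_w$ with $w\ne v$ vanishes near their bundles. All these choices are unique, by strict concavity on $U$.

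Let $X_v$ be the set of switch observations and common observations in the subtree rooted at $v$.

**Lemma 2 (Violations).** *A finite set $S$ of these observations violates GARP if and only if, for some node $v$ and some pair $w,w'$ of its children, $S$ contains $\tilde d_v$ and $e_v$ and meets both $X_w$ and $X_{w'}$.*

We call this a violation *at $v$*.

*Proof.* Such a set contains a strict cycle of length four. Conversely, take a closed walk with a strict arrow. It contains two distinct observations, so there is a deepest node $v$ for which it lies in $X_v$. Label each observation of the walk by the child of $v$ below which it lies, or by its budget, $d$ or $e$, if it is a switch observation of $v$. If only one label occurred, it would be $d$ or $e$ by the choice of $v$, and no arrow would be strict. So the label changes along the walk. The only possible changes are $a_i\to b_i\to d\to e\to a_j$, entering $d$ at $\tilde d_v$ and entering $e$ at $e_v$. A closed walk must make all four kinds of change. ∎

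### 4.3 How a switch splits a block

Run the sequential rule on a finite or infinite sequence of individually consistent agents whose samples come from the tree. Let $c(v)$ be the lowest index of a block that ever receives an observation from $X_v$, with $c(v)=\infty$ if there is none. Clearly $c(w)\ge c(v)$ for every child $w$ of $v$.

A *collision at $v$* has occurred once the samples of all arrivals so far, whatever their blocks, meet both $X_w$ and $X_{w'}$ for some pair $w,w'$ of children of $v$. Call $v$ *primed* if an agent who samples only $\tilde d_v$ and an agent who samples only $e_v$ both arrive before any collision at $v$.

**Lemma 3 (Splitting).** *If $v$ is primed, these two agents join $B_{c(v)}$, and $\max\{c(w),c(w')\}\ge c(v)+1$ for every pair $w,w'$ of its children.*

*Proof.* Consider either agent. By the definition of $c(v)$, she joins no block of lower index. Adding her to $B_{c(v)}$ creates no violation at $v$, because there has been no collision. It creates none at a proper ancestor of $v$: the block eventually meets $X_v$, so it would eventually contain a violation at that ancestor. Her observation plays no role in violations at other nodes. Thus both agents join $B_{c(v)}$, and by Lemma 2 that block never meets both $X_w$ and $X_{w'}$. ∎

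### 4.4 A finite population with gap near 5/8

**Proposition 2 (Binomial blocks).** *Let $M$ and $u$ be as in Theorem 1, and fix $h\ge1$. There is a sequence of populations with $n\to\infty$ and one observation per agent such that every three agents are consistent, and all agents maximise $u$ except for a share $O(n^{-1/(2h)}\log n)$ who maximise one other utility. Under the sequential rule, for every $N$,*
$$\bar\rho=1,\qquad\bar\pi\longrightarrow4^{-h}\binom{2h}{h}.$$
*In particular, $h=2$ gives $\bar\Delta\to5/8$.*

*Proof.* Use the tree of depth $h$ with $m$ pairs at each non-leaf node, and let $m\to\infty$. Put one agent at each leaf. If a non-leaf node $v$ has $s_v$ leaves below it, put $\lceil s_vm^{-1/2}\log m\rceil$ agents at each of $\tilde d_v$ and $e_v$. Then $n\sim(2m)^h$, and the share of agents at the observations $\tilde d_v$ is as claimed. Triples are consistent by Lemma 2.

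Generate the order by independent uniform arrival times in $[0,1]$. Fix $v$ and put $t=\sqrt{m/\log m}/s_v$. The probability that $\tilde d_v$ or $e_v$ has not appeared by time $t$ is at most $2\exp(-\sqrt{\log m})$. For large $m$, each child's subtree holds at most $s_v/m$ agents. A collision by time $t$ thus has probability at most $m(ts_v/m)^2=1/\log m$. Hence each non-leaf node is primed with probability $1-o(1)$, uniformly over nodes.

In each pair, call the child whose subtree is reached second *late*. We prove two claims by induction, for nodes $v$ whose proper ancestors are all primed:

- $c(v)-1$ is the number of late nodes on the path to $v$, including $v$;
- no block of index at least $c(v)$ refuses an agent of $X_v$ because of a violation at a proper ancestor of $v$.

Both hold at the root. Suppose they hold at a primed node $v$, and let $w,w'$ be a pair of its children with $w'$ late. All copies of $\tilde d_v$ join $B_{c(v)}$, so only that block can refuse an agent of $X_w\cup X_{w'}$ because of $v$. The first arrival in a subtree cannot create a violation at a node of that subtree. The first agent of $X_w$ therefore joins $B_{c(v)}$. By Lemma 3 this block never meets $X_{w'}$, and the first agent of $X_{w'}$ joins $B_{c(v)+1}$. Both claims follow for $w$ and $w'$.

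In every order, a share $\binom hj2^{-h}$ of the leaves have $j$ late nodes on their path. The expected share of leaves with an unprimed ancestor vanishes. Thus $|B_{j+1}|/n\to\binom hj2^{-h}$ in probability, and (1) gives the limit. ∎

### 4.5 Discussion

**Larger samples.** When $N>1$, an agent carries observations from several branches into one block, and the binomial formula fails. The proof of Theorem 1 uses Lemma 3 differently. It grows the tree in stages, each of which pushes almost all of one small region of budgets beyond the blocks used by earlier stages. Apart from negligible exceptions, agents with common observations who share a block have then sampled the same small region.

**Scope of the result.** The distribution $P$ is singular and tailored to $u$, and the populations in Theorem 1 are extremely large. The argument needs exact GARP and does not cover a fixed Afriat tolerance. It does not contradict the recovery theorem of Seror (2026), which is conditional on assumptions about the kernel. Nor does it show that the scanner households are homogeneous. It shows that the sequential gap alone gives no positive lower bound on the share of deviants that is uniform in the population size.

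## 5 What the Gap Certifies

Proposition 1(3) does bound the *number* of deviants: $k\ge1/\bar\pi-1$. For $\bar\pi=0.37$, this certifies two. Without restrictions on the design, the bound is asymptotically the best possible.

**Theorem 2 (The counting bound is sharp).** *Let $M\ge3$ and $\gamma>0$. For all sufficiently large $k$, and all $n$ sufficiently large given $k$, there is a population of $n$ agents with at most $k$ deviants such that, under the sequential rule and for all sufficiently large $N$,*
$$\bar\rho\ge1-\frac{k^2}{n^2},\qquad\frac1{k+1}\le\bar\pi\le\frac{1+\gamma}{k}.$$

Here budgets are agent-specific, and the dataset lengths and $N$ may be exponential in $n$. With two goods, the same $k$ and $n$ would force $\bar\pi\ge1-4k/n$, however long the datasets. The proof, in the Appendix, uses the following consequence of the existence of long cycles with three goods (Shafer, 1977).

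**Lemma 4 (Realisation).** *Let $M\ge3$. Let $\mathcal F$ be a family of groups of agents that contains all singletons and is closed under taking subsets. There are finite datasets such that a group's pooled datasets satisfy GARP exactly when the group belongs to $\mathcal F$.*

*Proof.* For $\ell\ge2$, place $q_1,\dots,q_\ell$ in cyclic order on a circle inside the simplex $\{q\gg0:\mathbf 1\cdot q=1\}$. The line through $q_j$ and a point of the circle just beyond $q_{j+1}$ separates $q_{j+1}$ from the remaining points. So there is $f_j\in\mathbb R^M$ with $f_j\cdot q_j=0$, $f_j\cdot q_{j+1}<0$, and $f_j\cdot q_i>0$ for all other $i$. For small $t>0$, the budgets $p_j=\mathbf 1+tf_j$ produce a strict $\ell$-cycle and no other arrows except loops.

For each minimal group $S\notin\mathcal F$, take such a cycle of length $|S|$ and give one observation to each member of $S$. Also give every agent one separate observation. Enumerate these cycles and separate observations. In the $g$-th, multiply bundles by $\Lambda^g$ and budgets by $\Lambda^{-g}$. For large $\Lambda$, no arrow leads from a smaller $g$ to a larger one. A group then violates GARP exactly when it contains a minimal group outside $\mathcal F$. ∎

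## 6 Conclusion

A large joint-rationality gap certifies a proportionate share of deviants under the Houtman–Maks rule, and under the sequential rule with two goods. With three or more goods, the sequential gap can be nearly maximal in an almost homogeneous population. Reading it as evidence of widespread heterogeneity therefore requires restrictions on the design or further evidence, such as an upper bound on the size of the largest consistent group. We leave open whether the discontinuity at $\varepsilon=0$ can occur when the budget distribution has a smooth density.

## Appendix: Proofs

### Proof of Lemma 1

Vectors in $\mathbb R^2$ are padded with zeros when used in higher dimensions.

*Step 1: a convex interpolant.* Define four points and four affine functions of $\xi\in\mathbb R^M$:

| $i$ | $x_i$ | $\ell_i(\xi)$ | $(\ell_a,\ell_b,\ell_d,\ell_e)$ at $x_i$ |
|---|---|---|---|
| $a$ | $(0,0)$ | $0$ | $(0,-1,-2,-1)$ |
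| $b$ | $(1,0)$ | $2\xi_1-1$ | $(0,1,-8,-5)$ |
| $d$ | $(17,23)$ | $-6\xi_1+6\xi_2-2$ | $(0,33,34,-23)$ |
| $e$ | $(-6,-3)$ | $-4\xi_1+2\xi_2-1$ | $(0,-13,16,17)$ |

At $x_i$, the function $\ell_i$ exceeds the others by at least $1$. The points are within distance $35$ of each other. Choose a smooth $g$ on $[0,\infty)$ with $g(t)=t^2$ near $0$, $g''>0$ and $g'<1/100$. The functions
$$F_i(\xi)=\ell_i(\xi)+g(|\xi-x_i|)$$
have positive definite Hessians. Near $x_i$, the function $F_i$ exceeds the other three by more than $1/2$.

Next choose a smooth $g_0$ with $g_0''>0$ and $g_0(t)=t^2$ for $t\ge1$, such that $g_0'(t)\ge2t$, with equality near $0$ but not everywhere. Then $g_0(0)<0$. Put $F_0(\xi)=R^2g_0(|\xi|/R)$, which also has positive definite Hessian. For large $R$, we have $F_0<F_i-1/2$ near each $x_i$. Outside a bounded set, $F_0=|\xi|^2$ exceeds all four $F_i$ by more than $1/2$.

Let $F$ be the regularised maximum
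$$F(\xi)=\mathbb E\max_{i\in\{0,a,b,d,e\}}\bigl(F_i(\xi)+\zeta_i\bigr),$$
where the $\zeta_i$ are independent with a smooth even density supported in $[-1/4,1/4]$. The map $t\mapsto\mathbb E\max_i(t_i+\zeta_i)$ is smooth and convex, and its partial derivatives are nonnegative and sum to one. It equals $t_i$ wherever $t_i$ leads by at least $1/2$. Consequently $F$ has positive definite Hessian, equals $|\xi|^2$ near $x_a$, near $x_b$ and outside a bounded set, and satisfies
$$\nabla F(x_d)=2(-3,3),\qquad\nabla F(x_e)=2(-2,1). \tag{2}$$
By compactness, $\nabla^2F\succeq2\kappa I$ for some $\kappa\in(0,1]$. Put $\varphi(\xi)=|\xi|^2-F(\xi)$ and $\beta=1-\kappa/2$.

*Step 2: the perturbation.* Choose affine coordinates $\xi\in\mathbb R^{M-1}\times\mathbb R$, centred at $q^*$, in which $\nabla^2u(0)=-2I$ and $\nabla u(0)=(0,\lambda)$ with $\lambda>0$. Set $\psi(\xi)=\delta^2\varphi(\xi/\delta)$. As $\delta\to0$, its support shrinks to $q^*$, its sup norm is $O(\delta^2)$, and its gradient is $O(\delta)$. On its support,
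$$\nabla^2(\beta u+\psi)\preceq\bigl(-2\beta+2(1-\kappa)+o(1)\bigr)I=(-\kappa+o(1))I.$$
In the original coordinates $\nabla u(q^*)\gg0$. So item 1 holds for small $\delta$.

*Step 3: budgets and choices in the limit.* For $(x,y)\in\mathbb R^{M-1}\times\mathbb R$, define
$$q_\delta(x,y)=\bigl(\delta x,\ \delta^2(y+|x|^2)/\lambda\bigr).$$
By the *budget $(\sigma;\omega)$* we mean the one at which $u$ chooses $q_\delta(\sigma,\omega)$. The gradient of $u$ there is $(-2\delta\sigma,\lambda)+o(\delta)$. Hence, locally uniformly in $(x,y)$,
$$\delta^{-2}\,\nabla u\bigl(q_\delta(\sigma,\omega)\bigr)\cdot\bigl(q_\delta(x,y)-q_\delta(\sigma,\omega)\bigr)\longrightarrow y-\omega+|x-\sigma|^2. \tag{3}$$
For small $\delta$, a negative limit means that the bundle is strictly affordable, and a positive limit means that it is unaffordable.

The budget plane is parametrised affinely by $x$, and on it $y=\omega-|x-\sigma|^2+o(1)$. Also $u(q_\delta(x,y))=u(q^*)+\delta^2(y+o(1))$. On the plane, the concave functions $\delta^{-2}(u+\psi-u(q^*))$ therefore converge locally uniformly to
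$$\omega-|x-\sigma|^2+\varphi(x,0)=\omega-|\sigma|^2+2\sigma\cdot x-F(x,0).$$
This limit is strictly concave. When it has a maximiser, the maximisers of the concave approximants converge to it.

Give $d$ the budget $(-3,3;12)$ and $e$ the budget $(-2,1;6)$. By (2), the coordinates $(x;y)$ of the choices $\tilde d$ and $\tilde e$ converge to $(17,23;-788)$ and $(-6,-3;-26)$.

*Step 4: the arrows.* Give $a_i$ the budget $(0,i\tau;0)$ and $b_i$ the budget $(1,i\tau;-1-\tau^2/2)$. At $\tau=0$, the limit in (3) takes the following values. Rows are budgets and columns are bundles.

| | $a$ | $b$ | $d$ | $\tilde d$ | $e$ | $\tilde e$ |
|---|---|---|---|---|---|---|
| $a$: $(0,0;0)$ | $0$ | $0$ | $30$ | $30$ | $11$ | $19$ |
| $b$: $(1,0;-1)$ | $2$ | $0$ | $38$ | $-2$ | $17$ | $33$ |
| $d$: $(-3,3;12)$ | $6$ | $12$ | $0$ | $0$ | $-1$ | $7$ |
| $e$: $(-2,1;6)$ | $-1$ | $3$ | $11$ | $51$ | $0$ | $0$ |

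Given $m$, fix $\tau>0$ so small that the nonzero entries keep their signs and $\varphi$ vanishes near all the points $(0,i\tau)$ and $(1,i\tau)$. The entries for $a_i\to a_j$ and $b_i\to b_j$ become $\tau^2(i-j)^2$. The entry for $a_i\to b_j$ becomes $\tau^2\bigl((i-j)^2-\tfrac12\bigr)$, which is negative for $i=j$ and positive otherwise. Items 2 and 3 follow for small $\delta$. All the observations converge to $o(q^*)$, so they eventually lie in $V\times U'$. ∎

### Proof of Theorem 1

We specify an infinite tree without leaves and take $\tilde u$ from Section 4.2.

*Step 1: the budget distribution.* Start at the root. At a node $v$ of depth $t$, stop with probability $\eta2^{-t-2}$ and select the budget of $d_v$ or of $e_v$ with equal probabilities. Otherwise move to a uniformly chosen child. If the descent never stops, select the budget of the common observation of its branch. This defines $P$.

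The descent stops with probability at most $\eta/2$. Item 1 follows from Section 4.2 and Lemma 2.

Say that a budget is *below $v$* if its descent reaches $v$, and let $P(v)$ be the probability of this event. It depends on the numbers $m(\cdot)$ only at proper ancestors of $v$, and $P(v)\le2^{-\operatorname{depth}(v)}$. Call an agent *ordinary* if her sample contains a common observation.

*Step 2: the tree.* Call $(N,L,\varepsilon)$ *$r$-admissible* if $N\le r$, $L\in\{1,\dots,r,\infty\}$ and $\min\{\varepsilon,1-\varepsilon\}\ge1/(r+1)$. Every triple in the theorem is $r$-admissible for all large $r$.

We build finite trees $T_0\subset T_1\subset\cdots$ and integers $1=n_0<n_1<\cdots$. The tree $T_0$ is the root. The current leaves wait in a first-in, first-out queue, so every node is eventually expanded. Stage $s\ge1$ has three parts.

(a) Remove the first leaf $v_s$ from the queue. Choose $h_s$ such that
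$$\Pr\bigl(\mathrm{Bin}(h_s,1/2)<n_{s-1}\bigr)\le2^{-s}.$$

(b) Expand $v_s$ and its descendants from the top down, for $h_s$ generations. Suppose $v$ is the $r$-th node expanded since the construction began. Choose an integer $t_v\ge n_{s-1}$ so large that, under every $r$-admissible triple, with probability at least $1-2^{-r}$ the first $t_v$ agents include one who samples only $\tilde d_v$ and one who samples only $e_v$. This can be done before choosing $m(v)$: if $p>0$ is the mass of either budget, which is already determined, each kind of agent has probability at least $p^r/(r+1)$. Then set
$$m(v)=2^r(rt_v)^2.$$
Call the resulting tree $T_s$, and append its new leaves to the queue.

(c) The *cells* of $T_s$ are the individual switch budgets of its expanded nodes and, for each leaf, the set of budgets below it. An agent's *$s$-pattern* lists her type and the cells of her $N$ sampled budgets. Choose $n_s>n_{s-1}$ so that, under every $s$-admissible triple, the following holds with probability at least $1-2^{-s}$:

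> $(\mathrm F_s)$ For all $n\ge n_s$, the frequency of each $s$-pattern among the first $n$ agents lies between half and twice its probability.

There are finitely many patterns, and their nonzero probabilities are bounded below uniformly over $s$-admissible triples. Hoeffding's inequality, summed over $n$, therefore supplies $n_s$.

*Step 3: almost sure regularity.* Fix $(N,L,\varepsilon)$. Agents are i.i.d., so we may run the rule on one infinite i.i.d. sequence in its natural order.

Let $v$ be the $r$-th expanded node, with $r\ge N$. Two sampled budgets are either the same panel entry or independent. They therefore lie below two specified distinct children of $v$ with probability at most $(2m(v))^{-2}$. A collision at $v$ among the first $t_v$ agents thus has probability at most
$$m(v)\,(Nt_v)^2\,(2m(v))^{-2}\le2^{-r}.$$
By Borel–Cantelli, almost surely there is $s_0$ such that, for all $s\ge s_0$, both $(\mathrm F_s)$ and the following hold:

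> $(\mathrm G_s)$ Every node $v$ expanded at stage $s$ is primed and has no collision among the first $t_v$ agents.

Fix such a realisation. We may take $s_0$ as large as we wish.

*Step 4: each stage clears the earlier blocks.* For $s\ge s_0$, call a leaf $w$ of $T_s$ below $v_s$ *slow* if $c(w)\le n_{s-1}$. Descend from $v_s$ by choosing children uniformly. The function $c$ never decreases, and by Lemma 3 each step increases it with conditional probability at least $1/2$. Since $c(v_s)\ge1$, the choice of $h_s$ implies that the slow leaves have total $P$-mass at most $2^{-s}$.

Let $Z_s$ consist of the budgets below these slow leaves and the switch budgets created at stage $s$. The switch budgets of all stages have finite total mass, so
$$z(s_0):=\sum_{s\ge s_0}P(Z_s)\longrightarrow0\qquad\text{as }s_0\to\infty.$$

*Step 5: the block index identifies a stage.* Take $j>s_0$ so large that every leaf of $T_{s_0-1}$ has been removed from the queue before stage $j$. Let $n_{j-1}<n\le n_j$. Among the first $n$ agents, set aside those who sample a budget below $v_j$ or in some $Z_s$ with $s_0\le s<j$. These sets of budgets are unions of cells of $T_{j-1}$. By $(\mathrm F_{j-1})$, at most $2N\bigl(z(s_0)+P(v_j)\bigr)n$ agents are set aside.

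Consider a remaining ordinary agent $i\le n$. She samples a budget below some leaf of $T_{s_0-1}$, hence below $v_s$ for some $s_0\le s<j$. Take the largest such $s$. We claim that
$$n_{s-1}<\text{index of her block}\le n_s. \tag{4}$$

For the lower bound, her budget below $v_s$ is not in $Z_s$. It therefore lies below a leaf $w$ of $T_s$ that is not slow, and her block has index at least $c(w)>n_{s-1}$.

For the upper bound, she samples no budget below $v_{s+1},\dots,v_j$, so her cells in $T_s$ are still cells of $T_j$. By $(\mathrm F_s)$, some agent $i'\le n_s$ has her $s$-pattern, and hence her $j$-pattern. Every node $v$ expanded after stage $j$ has $t_v\ge n_j$, so it has no collision among the first $n_j$ agents. By Lemma 2, the consistency of a group of these agents depends only on the set of $j$-patterns in the group. Agents among the first $n_j$ with the same $j$-pattern therefore join the same block, by the argument given in Section 2 for equal samples. The block of $i'$ has index at most $i'\le n_s$. This proves (4).

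The intervals in (4) are disjoint. So the remaining ordinary agents in any one block all sample a budget below the same $v_s$. By $(\mathrm F_{j-1})$, there are at most $2NP(v_s)n$ of them.

*Step 6: conclusion.* Let $Y_n$ be the largest number of ordinary agents in one block after $n$ arrivals. Step 5 gives
$$\limsup_{n\to\infty}\frac{Y_n}{n}\le2N\Bigl(z(s_0)+2\sup_{s\ge s_0}P(v_s)\Bigr).$$
The $v_s$ are distinct, and the tree has finitely many nodes at each depth, so $P(v_s)\to0$. Letting $s_0\to\infty$ yields $Y_n/n\to0$ almost surely.

Now return to $n$ agents in random order. The probability that agents 1 and 2 are both ordinary and co-typed is at most $\mathbb EY_n/(n-1)$, which tends to zero by bounded convergence. This remains true after conditioning on their types, since each pair of types has fixed positive probability. Whatever her type, an agent fails to be ordinary with probability at most $\eta/2$. Hence $\limsup_n\pi_n(\theta,\theta')\le\eta$. ∎

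### Proof of Theorem 2

*Step 1: the population.* Fix $\alpha\in(0,1/2)$ with $(1-\alpha)^{-2}<1+\gamma$, and set
$$J=\lfloor k^{3/4}\rfloor,\qquad\ell=\lceil n/J\rceil,\qquad r=\left\lceil\frac{n}{(1-\alpha)^2k}\right\rceil,\qquad R=\lceil2\ell/\alpha\rceil.$$
For large $k$ and $n$, we have $2\le r<R$ and $R>4\ell$. Designate $k$ agents as deviants. Call $\lceil k^{4/5}\rceil$ of them *guards* and the rest *anchors*. Let $\mathcal F$ consist of the groups $S$ such that:

- $S$ contains at most one anchor;
- $|S|\le r$ if $S$ contains an anchor;
- $|S|\le R$ if $S$ contains a guard.

Realise $\mathcal F$ by Lemma 4. The $n-k$ non-deviants jointly satisfy GARP. Only pairs of anchors can be inconsistent, so $\bar\rho\ge1-k^2/n^2$. Take $N$ so large that, with probability at least $1-k^{-2}$, every observation of every agent is sampled. On this event, which is independent of the order, the consistent groups are exactly those in $\mathcal F$.

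*Step 2: the arrival order.* Divide the $n$ positions into $J$ consecutive intervals of length $\lfloor n/J\rfloor$ or $\lceil n/J\rceil$. Let $\mathcal E$ be the event that every interval $I$ contains a guard and at least $(1-\alpha)|I|k/n$ anchors. The expected numbers of guards and anchors in an interval are of order $k^{1/20}$ and $k^{1/4}$, and the anchors are a share $1-o(1)$ of the deviants. The Chernoff bound $\Pr(X\le(1-t)\mathbb EX)\le\exp(-t^2\mathbb EX/2)$ holds for sampling without replacement (Hoeffding, 1963). It gives $\Pr(\mathcal E^c)=o(1/k)$, uniformly in large $n$.

On $\mathcal E$, any $2\ell$ consecutive arrivals include a guard. Any $W\ge R$ consecutive arrivals cover whole intervals of total length at least $W-2\ell\ge(1-\alpha)W$. They therefore include at least $(1-\alpha)^2Wk/n\ge W/r$ anchors.

*Step 3: the block sizes.* Work on both events. Call a block *full* if it has an anchor and $r$ members, or a guard and $R$ members. Full blocks refuse everyone, and only full blocks refuse non-deviants.

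Any block that reaches $R$ members contains a guard by then. Indeed, it has no anchor. If its first member is not a guard, all earlier blocks were full when she arrived, so the block accepts the next guard. That guard arrives within $2\ell$ steps. It follows that no block exceeds $R$ members, and that only full blocks refuse guards.

At most one block ends with more than $r$ members. Suppose two do, and let their first members arrive at times $s<t$. Neither block contains an anchor, so at each of these times all previously opened blocks are full. The block opened at time $s$ thus receives $R$ members during $[s,t)$. Each of the $A$ anchors arriving during $[s,t)$ lies in a separate block, opened after time $s$ and filled with $r$ members before time $t$. Hence $W=t-s$ satisfies $W\ge R+rA$. Step 2 gives $A\ge W/r$, a contradiction.

By (1),
$$\bar\pi\le\frac rn+\left(\frac Rn\right)^2+\Pr(\mathcal E^c)+k^{-2}.$$
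For $n\ge k^2$, we have $(R/n)^2=O(k^{-3/2})$, and the right-hand side is $\bigl((1-\alpha)^{-2}+o(1)\bigr)/k$ as $k\to\infty$. This is at most $(1+\gamma)/k$ for large $k$. The lower bound is Proposition 1(3). ∎
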